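# Transformers as Measure-Theoretic Associative Memory: An Elementary Proof of Minimax Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawata and Suzuki (2026) study a regression problem in which a query selects one component of a mixture of measures, and the response is a Lipschitz functional of that component. For Mercer eigenvalues $\lambda_j\asymp e^{-cj^\alpha}$, they show that least squares over depth-2 softmax Transformers has risk $\exp(-\Omega((\log n)^{\alpha/(\alpha+1)}))$, and that this exponent is minimax optimal. We give short proofs of both bounds. The upper bound needs one attention head, stays within the original architecture budgets, and quotes only Carathéodory's theorem and the sub-Gaussian maximal inequality. The lower bound uses no information theory and holds without noise. We also make explicit a uniformity condition on the eigenfunctions that the original proof uses tacitly, and show that it is necessary.

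## 1 Introduction

Attention retrieves the part of a context that matches a query. Kawata and Suzuki (2026), henceforth KS, gave this operation a statistical theory when each stored item is a probability measure. Their upper bound combines two ReLU approximation theorems, Wasserstein stability of attention, a layerwise covering argument and a fast-rate oracle inequality. Their lower bound requires two-sided entropy estimates for a class of Lipschitz functionals. We ask:

> **Q.** *Can the optimal rate be derived directly, without this machinery?*

**The argument (informal).** The rate is slower than every power of $n$. Thus the crudest generalization bound suffices for any Transformer of size at most $n^{1/5}$, and it remains to exhibit one good network of that size. Ours is built from $\ell^1$ cones. A few cones measure the leading Mercer coefficients, one head selects the queried component, and a maximum of cones predicts the response. For the lower bound, we put random signs on a grid so fine that a test point usually falls in a cell with no training point.

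**Contributions.**

1. **Upper bound.** We prove both cases of the KS upper bound in four short lemmas (Theorem 1). Analyticity is not used, and for query-independent targets the number of components may be $n^{1/6}$ rather than $n^{o(1)}$.
2. **Lower bound.** We prove the KS lower bound in half a page, for every $\alpha>0$ and every noise level, including zero (Theorem 2).
3. **The regularity condition.** KS assume that each eigenfunction is analytic, without quantifying how this depends on the index. Read literally, the formal version of their upper bound is false. We state the missing uniformity as Assumption 1. It follows from the conclusion of the theorem, so no weaker condition would do (Proposition 1).

Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the results, and Section 5 concludes. Appendices A–C contain the complete proofs of the two theorems. Appendix D concerns only the necessity of Assumption 1.

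## 2 Related Work

**Associative Memory and Recall.** The problem, both theorems, and the plan of truncating, recalling and then predicting are due to KS. We know of no other proof of their upper bound. Lemma 2 is their recall construction with the heads merged into one. The architecture comes from Furuya et al. (2025).

**Capacity of Transformers.** Length-independent stability of softmax is used by Edelman et al. (2022). Furuya et al. (2026, Appendix G.2) state it for measures and deduce a parameter cover for shallow causal Transformers. Lemma 4 follows this standard route.

**MLP Approximation.** The maximum of cones in Lemma 3 is the extension formula of McShane (1934). Hong et al. (2026) realize such envelopes by ReLU networks. Matching moments by Carathéodory's theorem is the classical method behind Tchakaloff's cubature theorem (Bayer and Teichmann, 2006), and Hayakawa et al. (2022) combine it with Mercer decay for kernel quadrature. Lemma 1 applies that idea to the neurons of the first MLP.

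**Lower Bounds for Lipschitz Functionals.** KS build on Lanthaler (2024) and Yang and Barron (1999). Adcock et al. (2025) obtain the same exponent for $\alpha\ge1$ and coordinate densities bounded below near zero, using bumps, a Varshamov–Gilbert code and Fano's inequality. For polynomial spectra, Liu (2026) proves noiseless lower bounds, with tools that include small-ball union bounds and randomly placed bumps. Theorem 2 is close in spirit to the latter work. Random signs on unobserved cells are classical (Györfi et al., 2002, Chapter 3).

## 3 Problem Setting

**Notations.** Write $t_+=\max(t,0)$. The letter $C$ denotes constants that depend only on the fixed parameters of the problem, and never on $n$, $I$, $d_1$ or the target. We write $\operatorname{polylog}n$ for a quantity at most $C(\log n)^C$, and take $n$ large throughout.

**Content Measures.** Fix a domain $\mathcal X_0\subset[-M,M]^{d_2}$ and a kernel $\mathcal K(z,z')=\sum_j\lambda_je_j(z)e_j(z')$. The $e_j$ are orthonormal in $L^2(\mathcal X_0)$, and $\lambda_j\asymp e^{-cj^\alpha}$ with $c,\alpha>0$. For a measure $\mu$ with density $\sum_jb_j(\mu)e_j$, put
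$$\|\mu\|_\gamma^2=\sum_j\lambda_j^{-\gamma}b_j(\mu)^2 .$$
Fix $\gamma_{\rm f}<0<\gamma_{\rm b}$. Let $\mathcal B=\{\mu:\|\mu\|_{\gamma_{\rm b}}\le1\}$, and let $\mathcal P_0$ be the set of probability measures in $\mathcal B$.

**The Regression Problem.** An input is a pair $X=(\nu,x_{\rm q})$ with
$$\nu=\frac1I\sum_{i=1}^I\delta_{v^{(i)}}\otimes\mu^{(i)},\qquad x_{\rm q}=(v^{(i^\star)},0).$$
Here $\mu^{(i)}\in\mathcal B$, $I\le d_1$, and the tags $v^{(i)}\in\mathbb S^{d_1-1}$ have pairwise nonpositive inner products. We abbreviate $\mu=\mu^{(i^\star)}$ and $v=v^{(i^\star)}$.

The target class $\mathcal F^\star$ consists of the maps $F^\star(X)=\tilde F^\star(\mu,v)$ with
$$|\tilde F^\star|\le B,\qquad|\tilde F^\star(\mu,v)-\tilde F^\star(\mu',v')|\le L\big(\|\mu-\mu'\|_{\gamma_{\rm f}}+\|v-v'\|_2\big).$$
Every Lipschitz functional on this bounded domain is bounded, and $B\ge1$ names the bound.

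**Statistical Estimation Problem.** We observe $n$ independent copies $(X_t,y_t)$ of $(X,y)$, where $y=F^\star(X)+\xi$ and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The risk is
$$R(F^\star,\hat F)=\mathbb E\|\hat F-F^\star\|_{L^2(\mathbb P_X)}^2 .$$
An empirical risk minimizer (ERM) minimizes $\sum_t(y_t-F(X_t))^2$ over a given class.

### 3.1 Assumptions and technical settings

**Assumption 1 (Uniformity in the index).** There are $C,\kappa>0$ such that the following holds for all $j\ge1$ and $\eta\in(0,1)$. Some $g:\mathbb R^{d_2}\to\mathbb R$, with supremum norm and Lipschitz constant at most $\exp(C(j+\log\eta^{-1})^\kappa)$, satisfies
$$\Big|\int g\,d\mu-b_j(\mu)\Big|\le\eta\qquad\text{for all }\mu\in\mathcal P_0 .$$

**Example 1.** If $e_j$ is bounded and Lipschitz on $\mathcal X_0$ with constants $\exp(Cj^\kappa)$, take $g$ to be an extension of $e_j$. This covers:

- every Lipschitz kernel, since $e_j=\lambda_j^{-1}\int\mathcal K(\cdot,z)e_j(z)\,dz$, and in particular the heat-kernel example of KS;
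- the power series $e_j=\sum_{\mathbf k}a_{j,\mathbf k}z^{\mathbf k}$ of KS, whenever $\sum_{\mathbf k}|a_{j,\mathbf k}|M^{|\mathbf k|}\le\exp(Cj^\kappa)$.

KS use Assumption 1 in their Corollary 1. There a growing number of eigenfunctions is approximated by bounded-weight networks of polylogarithmic size, and the dependence of the constants on $j$ is not tracked. Such networks are themselves functions $g$ as above, after clipping.

**Setting 1 (Upper bound).** Assumption 1 holds, and every $\mu^{(i)}$ lies in $\mathcal P_0$. We call such inputs *admissible*. Their law is arbitrary.

**Setting 2 (Lower bound).** The recalled content $\mu\in\mathcal B$ has coefficients $b_j(\mu)=\lambda_j^{\gamma_{\rm d}}Z_j$, where $\gamma_{\rm d}>0$ and the $Z_j$ are independent with uniformly bounded densities. Contents need not be probability measures.

### 3.2 Student Model: Measure-Theoretic Transformers

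An MLP is a ReLU network, applied tokenwise, with all weights and biases in $[-1,1]$. An attention layer is
$$\mathrm{Attn}(\nu,x)=Ax+\sum_{h=1}^HW^h\,\frac{\int V^hx'\,e^{\langle Q^hx,K^hx'\rangle}\,d\nu(x')}{\int e^{\langle Q^hx,K^hx'\rangle}\,d\nu(x')} .$$
Layers compose by $(\Gamma_2\diamond\Gamma_1)(\nu,x)=\Gamma_2\big(\Gamma_1(\nu,\cdot)_\sharp\nu,\ \Gamma_1(\nu,x)\big)$.

**Definition 1 (Transformer class).** A depth-2 class consists of all maps
$$\mathrm{Attn}_2\diamond\mathrm{MLP}_2\diamond\mathrm{Attn}_1\diamond\mathrm{MLP}_1$$
with prescribed depths, widths, head counts and bounds on attention entries, whose four layers have outputs bounded by a fixed constant. Sparsity constraints may be added. The class has *size at most $P$* if all these depths, widths, head counts and entry bounds are at most $P$.

**Definition 2 (KS budget).** Expressed in terms of $n$, the formal theorem of KS (their Appendix B.1) requires the following.

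- Depths, head counts and attention entries are $\operatorname{polylog}n$.
- Widths and numbers of nonzero parameters are $n^{O(1)}$. In case (i) below, those of $\mathrm{MLP}_1$ and $\mathrm{Attn}_1$ are $\operatorname{polylog}n$.
- $\mathrm{Attn}_2$ is a scalar skip connection $x\mapsto Ax$ with $|A|\le1$.

## 4 Main Results

### 4.1 Estimation error of measure-theoretic Transformers

**Theorem 1 (Sub-polynomial convergence).** *In Setting 1, suppose that either*

*(i) $I\le d_1\le C_0(\log n)^{1/(\alpha+1)}$ for a constant $C_0$, or*

*(ii) $\tilde F^\star$ does not depend on $v$, and $I\le d_1\le n^{1/6}$.*

*There are $a>0$ and single-head classes $\mathrm{TF}_n$ within the KS budget such that every ERM $\hat F_n$ over $\mathrm{TF}_n$ satisfies*
$$R(F^\star,\hat F_n)\le C\exp\big(-a(\log n)^{\alpha/(\alpha+1)}\big),$$
*uniformly over targets and input laws. The same holds for every class of size at most $n^{1/5}$ that contains $\mathrm{TF}_n$.*

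**Proposition 1 (Necessity of Assumption 1).** *Let $I=d_1=1$, and consider classes within the KS budget of case (i).*

*(a) If their ERMs attain the bound of Theorem 1 uniformly over targets and laws of admissible inputs, then Assumption 1 holds.*

*(b) There are a kernel with uniformly bounded entire eigenfunctions, a fixed input law and a fixed target for which no such classes attain that bound.*

### 4.2 Minimax Optimality (the Lower Bound)

**Theorem 2 (Minimax lower bound).** *In Setting 2, for any $\sigma\ge0$, every estimator $\hat F$ satisfies*
$$\sup_{F^\star\in\mathcal F^\star}R(F^\star,\hat F)\ge\exp\big(-C(\log n)^{\alpha/(\alpha+1)}\big).$$
*Targets that do not depend on $v$ suffice.*

**Technical Contribution.** The table compares the two proofs.

| Task | KS | Here |
|---|---|---|
| Mercer features | Deep approximation of analytic functions (E and Wang, 2018) | Two hidden layers and Carathéodory's theorem |
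| Prediction | Approximation theorem of Schmidt-Hieber (2020) | One explicit maximum |
| Capacity | Wasserstein stability, a composition lemma, covers at four accuracies | One grid on the parameter cube |
| Risk | Fast-rate oracle inequality | Maximum of finitely many averages |
| Lower bound | Reduction to unmixed inputs, upper and lower entropy estimates, Yang–Barron | One unobserved sign |

## 5 Conclusion and Discussion

Both bounds come from the same count. Resolving $D$ coefficients to accuracy $e^{-\Theta(D^\alpha)}$ takes $e^{\Theta(D^{\alpha+1})}$ cells. When this number is a small power of $n$, a Transformer can afford one cone per cell. When it is a large power of $n$, most test points fall in unobserved cells. Like KS, we do not determine the constant in the exponent or address how to compute the ERM.

## References

- B. Adcock, G. Maier, R. Parhi (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
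- C. Bayer, J. Teichmann (2006). The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- W. E, Q. Wang (2018). Exponential convergence of the deep neural network approximation for analytic functions. *Sci. China Math.* 61.
- B. Edelman, S. Goel, S. Kakade, C. Zhang (2022). Inductive biases and variable creation in self-attention mechanisms. *ICML*.
- T. Furuya, M. de Hoop, G. Peyré (2025). Transformers are universal in-context learners. *ICLR*.
- T. Furuya, M. de Hoop, G. Peyré (2026). Universality and generalization of causal Transformers across context lengths. arXiv:2609.35055.
- L. Györfi, M. Kohler, A. Krzyżak, H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- S. Hayakawa, H. Oberhauser, T. Lyons (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*.
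- R. Hong, H. Ghoukasian, A. Kratsios (2026). A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations. arXiv:2609.03129.
- R. Kawata, T. Suzuki (2026). Transformers as measure-theoretic associative memory: a statistical perspective and minimax optimality. arXiv:2602.01863.
- S. Lanthaler (2024). Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794.
- Y. Liu (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
- E. J. McShane (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- M. Sion (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Y. Yang, A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

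## A Preliminaries and Notational Remarks

The upper bound uses two textbook facts.

- **Carathéodory's theorem.** The mean of a probability distribution on a compact set in $\mathbb R^m$ is a convex combination of $m+1$ points of that set.
- **Maximal inequality** (Boucheron et al., 2013, §2.5). If each of $S_1,\dots,S_J$ is an average of $n$ independent centered sub-Gaussian variables with bounded variance factor, then $\mathbb E\max_j|S_j|\le C\sqrt{\log(2J)/n}$.

In both proofs we put
$$D=\big\lceil(\log n)^{1/(\alpha+1)}\big\rceil,\qquad b(\mu)=(b_1(\mu),\dots,b_D(\mu)).$$
With $c_0=c\gamma_{\rm b}/2$, every $\mu\in\mathcal B$ and every integer $m\ge0$ satisfy
$$\Big(\sum_{j>m}b_j(\mu)^2\Big)^{1/2}\le\sup_{j>m}\lambda_j^{\gamma_{\rm b}/2}\le Ce^{-c_0m^\alpha}.\tag{1}$$

## B Estimation Error Analysis (Upper Bound)

Set $C_0=0$ in case (ii), and let
$$a=\min\Big\{c_0,\ \frac1{7(C_0+1)}\Big\},\qquad\epsilon=e^{-aD^\alpha},\qquad\eta=\epsilon/D .$$
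Steps 1–3 build a network with uniform error $C\epsilon$. Step 4 bounds the cost of learning it.

### B.1 Step 1: First MLP Layer

**Lemma 1 (Features).** *There are $\Lambda\le e^{\operatorname{polylog}n}$ and MLPs $\phi_1,\dots,\phi_D:\mathbb R^{d_2}\to[-1,1]$, with two hidden layers and width $\operatorname{polylog}n$, such that*
$$\Big|\Lambda\int\phi_j\,d\mu-b_j(\mu)\Big|\le3\eta\qquad(j\le D,\ \mu\in\mathcal P_0).$$

*Proof.* Fix $j\le D$ and take $g$ from Assumption 1. Its supremum norm and Lipschitz constant are at most $G=\exp(C(D+\log\eta^{-1})^\kappa)$. Put $h=\eta/G$ and $\Omega=[-M-1,M+1]^{d_2}$. For $w\in\Omega$, define
$$\tau_w(z)=\frac{(h-\|z-w\|_1)_+}{M+1},\qquad\psi_w=\frac{g(w)}G\,\tau_w .$$
Let $\psi$ be the average of $\psi_w$ over $w\in\Omega$, and let $\Lambda=G|\Omega|/\int\tau_0$. Then $1\le\Lambda\le CGh^{-d_2-1}\le e^{\operatorname{polylog}n}$. For $z\in\mathcal X_0$, the number $\Lambda\psi(z)$ is a weighted average of $g$ over points within distance $h$ of $z$. Hence $|\Lambda\psi-g|\le Gh=\eta$ on $\mathcal X_0$.

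Apply Carathéodory's theorem to the image of the continuous map $w\mapsto(\langle\psi_w,e_l\rangle)_{l\le m}$. It gives a convex combination $\phi_j$ of $m+1$ functions $\psi_w$ such that $\phi_j-\psi$ is orthogonal to $e_1,\dots,e_m$. Since $|\phi_j|,|\psi|\le1$, Cauchy–Schwarz and (1) give
$$\Big|\int(\phi_j-\psi)\,d\mu\Big|=\Big|\Big\langle\phi_j-\psi,\sum_{l>m}b_l(\mu)e_l\Big\rangle\Big|\le Ce^{-c_0m^\alpha}.$$
This is at most $\eta/\Lambda$ for some $m=\operatorname{polylog}n$. Adding the three errors proves the inequality.

To compute $\phi_j$, use the units $(\pm(z_l-w_l)/(M+1))_+$ in the first hidden layer and the $m+1$ cones $\tau_w$ in the second. All parameters lie in $[-1,1]$. ∎

Let $\mathrm{MLP}_1(v,z)=(v,\phi(z))$, where $\phi=(\phi_1,\dots,\phi_D)$ and $v$ is carried as $v_+-(-v)_+$. Its width is $2d_1+\operatorname{polylog}n$.

### B.2 Step 2: First Attention Layer

**Lemma 2 (Recall).** *There is a single-head layer with entries at most $\operatorname{polylog}n$ such that, for every admissible $X$,*
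$$(\mathrm{Attn}_1\diamond\mathrm{MLP}_1)(X)=(v,\hat b/\Lambda)\quad\text{with}\quad\|\hat b-b(\mu)\|_1\le4\epsilon .$$

*Proof.* Let $\Pi$ project $\mathbb R^{d_1+D}$ onto its first $d_1$ coordinates. Take
$$A=K=\Pi,\qquad Q=\beta\Pi,\qquad W=V=\mathrm{Id}-\Pi,\qquad\beta=\log(2n\Lambda/\eta).$$
The output is $(v,\sum_i\pi_i\int\phi\,d\mu^{(i)})$, with probability weights $\pi_i\propto e^{\beta\langle v,v^{(i)}\rangle}$. Separation of the tags gives $1-\pi_{i^\star}\le Ie^{-\beta}$. Each of the last $D$ coordinates is therefore within $2Ie^{-\beta}\le\eta/\Lambda$ of $\int\phi_j\,d\mu$. By Lemma 1, $|\hat b_j-b_j(\mu)|\le4\eta=4\epsilon/D$. ∎

### B.3 Step 3: Second MLP Layer

**Lemma 3 (Prediction).** *There is an MLP with values in $[-B,B]$ that maps the output of Lemma 2 to within $C\epsilon$ of $F^\star(X)$, for every admissible $X$. It has depth $\operatorname{polylog}n$ and width at most $n^{1/5}$, and its shape does not depend on the target.*

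*Proof.* Let $u(X)=(v,\hat b)$ in case (i) and $u(X)=\hat b$ in case (ii). Then $u(X)\in[-C,C]^k$ with $k\le(C_0+1)D$. Since $\gamma_{\rm f}<0$, we have $\|\cdot\|_{\gamma_{\rm f}}\le C\|\cdot\|_{L^2}$. Thus (1) and Lemma 2 give a constant $C_1$ with
$$|F^\star(X)-F^\star(X')|\le C_1\big(\|u(X)-u(X')\|_1+\epsilon\big).\tag{2}$$

Divide $[-C,C]^k$ into cubes of $\ell^1$ diameter at most $\epsilon$. For each cube containing some $u(X)$, select one such input. Call the selected inputs $X^1,\dots,X^N$. By the choice of $a$,
$$\log N\le k\log(Ck/\epsilon)\le(C_0+1)aD^{\alpha+1}+CD\log D\le\tfrac16\log n .$$
Define
$$f(u)=\max\Big\{-B,\ \max_{s\le N}\big[F^\star(X^s)-C_1\|u-u(X^s)\|_1\big]\Big\}\in[-B,B].$$
At $u=u(X)$, inequality (2) shows that every term is at most $F^\star(X)+C_1\epsilon$. It also shows that the term from the cube of $u(X)$ is at least $F^\star(X)-3C_1\epsilon$. Hence $|f(u(X))-F^\star(X)|\le3C_1\epsilon$.

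The $N+1$ terms are linear in one hidden layer, made of a constant unit and the $2kN$ units $(\pm(u_l-u_l(X^s)))_+$. Their maximum takes $\lceil\log_2(N+1)\rceil$ further layers, by $\max(s,t)=(s-t)_++t_+-(-t)_+$. As a function of $(v,\hat b/\Lambda)$, this network has $\ell\le C\log n$ hidden layers and width at most $d_1+CkN\le n^{1/5}$. Its parameters are bounded by $C\Lambda\le2^q$, for an integer $q=\operatorname{polylog}n$.

To bring the parameters into $[-1,1]$, divide each weight matrix by $2^q$ and the $i$-th bias vector by $2^{qi}$. This divides the output by $2^{q(\ell+1)}$. Restore it by appending $q(\ell+1)$ copies of the four-unit layer $t\mapsto t_++t_+-(-t)_+-(-t)_+=2t$. ∎

### B.4 Step 4: Generalization

**Lemma 4 (Small classes generalize).** *Every ERM over a class $\mathcal T$ of size at most $P$, where $2\le P\le n$, satisfies*
$$R(F^\star,\hat F)\le\inf_{F\in\mathcal T}\|F-F^\star\|_{L^2(\mathbb P_X)}^2+CP^2\sqrt{\frac{\log n}n}.$$

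*Proof.* The parameter vector $\theta$ has at most $CP^3$ entries, each in $[-P,P]$. By the definition of $\diamond$, every attention integral can be written against the original context $\nu$. Each scalar computed by the network is thus a function of $\theta$, of $\nu$, and of one or two original tokens. Call it *$T$-tame* if it is bounded by $T$ and is $T$-Lipschitz in $\theta$ for the maximum norm, uniformly in the other arguments.

Parameters and token coordinates are $CP$-tame, and ReLU preserves tameness. If two scalars are $T$-tame and $T'$-tame, their sum is $(T+T')$-tame and their product is $2TT'$-tame. For softmax, let $\pi_t$ be the probability measure proportional to $e^{s+t(s'-s)}\nu$. Then
$$\Big|\frac d{dt}\int f\,d\pi_t\Big|=|\mathrm{Cov}_{\pi_t}(f,s'-s)|\le\|f\|_\infty\|s'-s\|_\infty .$$
So a softmax average with $T$-tame values and scores is $(T+T^2)$-tame.

Consequently, each of the at most $2P+2$ affine maps in the MLPs multiplies $T$ by at most $P^C$. Each of the two attention layers replaces $T$ by at most $(PT)^C$. The output is therefore $T$-tame with $\log T\le CP\log P$.

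Divide the parameter cube into cells of side at most $1/(nT)$, and select a member of $\mathcal T$ from each cell that contains one. This gives a uniform $1/n$-net of $\mathcal T$, whose cardinality $J$ satisfies
$$\log J\le CP^3\log(3PnT)\le CP^4\log n .$$

Put $\ell_F=F(X)^2-2yF(X)$. The ERM minimizes the sample mean $\hat{\mathbb E}_n\ell_F$, and $\mathbb E\ell_F=\|F-F^\star\|^2-\|F^\star\|^2$ in $L^2(\mathbb P_X)$. Hence
$$\|\hat F-F^\star\|^2\le\inf_{F\in\mathcal T}\|F-F^\star\|^2+2\sup_{F\in\mathcal T}|(\hat{\mathbb E}_n-\mathbb E)\ell_F| .$$
Since $|\ell_F-\ell_{F'}|\le C(1+|\xi|)\|F-F'\|_\infty$, restricting the supremum to the net costs $C/n$ in expectation. Since $|\ell_F|\le C(1+|\xi|)$, the centered losses are sub-Gaussian. The maximal inequality completes the proof. ∎

### B.5 Deriving the Estimation Error Upper Bound

*Proof of Theorem 1.* Compose the three layers above and let $\mathrm{Attn}_2$ be the identity. The outputs of the first two layers are bounded by $1$, and those of the last two by $B$. Let $\mathrm{TF}_n$ be the class with this shape, these entry bounds and output bound $B$, with no sparsity constraint. It is within the KS budget, has size at most $n^{1/5}$, and depends on neither the target nor the input law.

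For this class, or any larger one of size at most $n^{1/5}$, Lemmas 3 and 4 give
$$R(F^\star,\hat F_n)\le C\epsilon^2+Cn^{-1/10}\sqrt{\log n}\le C\exp\big(-a(\log n)^{\alpha/(\alpha+1)}\big).\qquad∎$$

**Remark 1.** Only the upper bound on $\lambda_j$ was used, so $\alpha$ may be replaced by any smaller positive exponent. This also gives the variant in the appendix of KS that allows larger $d_1$ at a slower rate.

**Remark 2.** If $\mathrm{MLP}_1$ is fixed in advance and its size is unrestricted, uniform boundedness of the $e_j$ can replace Assumption 1. Take $\Lambda=1+\sup_j\|e_j\|_\infty$, and let $\phi_j$ be any $[-1,1]$-valued ReLU network close enough to $e_j/\Lambda$ in $L^2$. The size of a fixed first layer does not enter the proof of Lemma 4.

## C Minimax Lower Bound

*Proof of Theorem 2.* Let $X$ be an independent test input. Let $\mu,\mu_1,\dots,\mu_n$ be the recalled contents of $X,X_1,\dots,X_n$.

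**Step 1: The test point is isolated.** The vector $b(\mu)$ has density at most $\prod_{j\le D}C\lambda_j^{-\gamma_{\rm d}}\le e^{CD^{\alpha+1}}$, and $n\le e^{D^{\alpha+1}}$. Put $r=e^{-C_2D^\alpha}$ for a large constant $C_2$. By a union bound, the event
$$E=\big\{\|b(\mu)-b(\mu_t)\|_\infty>r\text{ for all }t\le n\big\}$$
has probability at least $1-n(2r)^De^{CD^{\alpha+1}}\ge1/2$.

**Step 2: A random target.** Independently of the inputs and noise, partition $\mathbb R^D$ by a grid of side $r$, shifted by a uniform vector in $[0,r)^D$. Give the cells independent uniform signs. For $u\in\mathbb R^D$, let $s(u)$ be the sign of its cell and $\Delta(u)\le r$ its distance to the boundary of that cell.

The function $s\Delta$ is $1$-Lipschitz on each cell and vanishes on cell boundaries, so it is $1$-Lipschitz on $\mathbb R^D$. Set
$$\tilde F^\star(\mu)=\rho\,(s\Delta)(b(\mu)),\qquad\rho=L\min_{j\le D}\lambda_j^{-\gamma_{\rm f}/2}\in[e^{-CD^\alpha},C].$$
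We have $\rho\|b(\mu)-b(\mu')\|_2\le L\|\mu-\mu'\|_{\gamma_{\rm f}}$, and $\rho r\le B$ for large $C_2$. Every realization therefore lies in $\mathcal F^\star$.

**Step 3: The unobserved sign.** Condition on everything except the sign of the cell containing $b(\mu)$. On $E$ this cell contains no training point, so $\hat F(X)$ does not depend on its sign. The conditional mean squared error is then at least $\rho^2\Delta(b(\mu))^2$.

Given the inputs, the random shift makes $b(\mu)$ uniform in its cell. Each coordinate lies within $r/(4D)$ of a face with probability $1/(2D)$. Hence $\Delta(b(\mu))\ge r/(4D)$ with conditional probability at least $1/2$. Averaging over the random target gives
$$\sup_{F^\star\in\mathcal F^\star}R(F^\star,\hat F)\ge\frac14\Big(\frac{\rho r}{4D}\Big)^2\ge e^{-CD^\alpha}.\qquad∎$$

## D Necessity of the Uniformity Assumption

Neither theorem depends on this appendix. We use one further result (Sion, 1958): for a function that is continuous and affine in each of two variables, ranging over convex sets of which the first is compact, $\min\sup=\sup\min$.

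*Proof of Proposition 1.* Fix the tag $v=1$ and regard a network as a function $F(\mu)$. Write $W_1(\mu,\mu')=\sup_{\mathrm{Lip}(g)\le1}\int g\,d(\mu-\mu')$.

Within the budget, both MLPs have Lipschitz constant at most $\text{width}^{\text{depth}+1}\le e^{\operatorname{polylog}n}$. Each head computes ratios $\int fe^s\,d\mu/\int e^s\,d\mu$, in which $f$ and $s$ are bounded by $\operatorname{polylog}n$ and are $e^{\operatorname{polylog}n}$-Lipschitz. Every network in the class therefore satisfies
$$|F(\mu)-F(\mu')|\le\Lambda_nW_1(\mu,\mu'),\qquad\Lambda_n=e^{\operatorname{polylog}n}.\tag{3}$$
Also, with $t_j=e^{-Cj^\alpha}$ and $C$ large, each functional $t_jb_j$ belongs to $\mathcal F^\star$.

**(a)** Let $r_n$ be the assumed risk bound. Take the target $t_jb_j$ and the uniform law on two contents $\mu,\mu'\in\mathcal P_0$. Some network has mean squared error at most $r_n$, so (3) gives
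$$t_j|b_j(\mu)-b_j(\mu')|\le2\sqrt{r_n}+\Lambda_nW_1(\mu,\mu').$$
Choose $n$, with $\log n$ polynomial in $j+\log\eta^{-1}$, such that $2\sqrt{r_n}\le t_j\eta$. Put $G=\Lambda_n/t_j$. Let $\mathcal G$ be the compact convex set of $G$-Lipschitz functions on $[-M,M]^{d_2}$ that vanish at $0$. The last inequality yields
$$\sup_{\mu,\mu'\in\mathcal P_0}\ \min_{g\in\mathcal G}\int(e_j-g)\,d(\mu-\mu')\le\eta .$$
Since $\mathcal P_0$ is convex, Sion's theorem provides one $g$ that works for all ordered pairs. Fix $\mu'$ and add to $g$ the constant $\int(e_j-g)\,d\mu'$, whose absolute value is at most $CG$. Extend the result to $\mathbb R^{d_2}$ by composing with projection onto the cube. This function verifies Assumption 1.

**(b)** On $\mathcal X_0=[0,1]$, reorder the cosine basis. Let $e_1=1$ and $e_j(z)=\sqrt2\cos(\pi N_jz)$, where $(N_j)_{j\ge2}$ enumerates the positive integers and $N_j=2^{2^j}$ for even $j$. Let $\lambda_j=2e^{c-cj^\alpha}$. This kernel satisfies the hypotheses stated by KS.

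Take independent uniform signs $Z_j$ and a small $a_0>0$, and set
$$\frac{d\mu}{dz}=1+a_0\sum_{j\ge2}\lambda_j^{\gamma_{\rm b}}Z_je_j,\qquad\tilde F^\star=\sum_{j\ge2}2^{-j}t_jb_j .$$
Then $\mu\in\mathcal P_0$ and $F^\star\in\mathcal F^\star$.

Flipping $Z_j$ preserves the law of $\mu$ and changes the target by a fixed magnitude $\delta_j\ge e^{-C(j+j^\alpha)}$. By integration by parts, it moves $\mu$ by at most $C/N_j$ in $W_1$. The triangle inequality and (3) give, for every network in the class,
$$2\|F-F^\star\|_{L^2(\mathbb P_X)}\ge\delta_j-C\Lambda_n/N_j .$$
Take $j=2\lceil(\log\log n)^2\rceil$. Then $\log N_j$ eventually exceeds every power of $\log n$, so the last term is negligible. Every network has squared error at least $\exp(-(\log\log n)^C)$, which exceeds the bound of Theorem 1 for large $n$. ∎
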